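# Frozen Configurations of the Hard-Core Model at Low Density in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density at which Markov chains for the hard-core model stop mixing is studied in high dimensions. The model consists of $n$ nonoverlapping equal balls filling a fraction $\rho$ of a $d$-dimensional torus. Kannan, Mahoney and Montenegro showed that the single-particle global-move chain mixes rapidly when $2^d\rho\le 1/2$. Fix $\varepsilon>0$, let $d$ be sufficiently large, and let $(\frac12+\varepsilon)\,d\ln d\le 2^d\rho\le d\ln^2 d$. We prove that (i) for infinitely many $n$ there is a packing of density $\rho$ in which no set of at most $\sqrt d/50$ particles can be relocated, and (ii) for these $n$, every chain that moves at most that many particles per step has infinite worst-case mixing time, and the global-move chain has spectral gap zero. Conversely, (iii) the global-move chain has finite mixing time for every $n$ whenever $2^d\rho$ is below the least density of a covering of $\mathbb R^d$ by equal balls. Thus the constant $\frac12$ in our range cannot be lowered without improving the best known sphere coverings.

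## 1 Introduction

Place $n$ equal balls uniformly at random in a $d$-dimensional torus, and condition on the event that no two overlap. This is the hard-core model, and the fraction $\rho$ of the torus that the balls fill is its density. A natural way to sample it is the *single-particle global move*: choose a particle, propose a uniformly random new position for it, and accept if no overlap results.

Kannan, Mahoney and Montenegro proved that this chain mixes rapidly when $\rho\le 2^{-(d+1)}$.[12] They argued that their bound should be measured against the lowest density at which global moves can become impossible, and they pointed to examples in two and three dimensions. For large $d$ they compared it only with a lower bound on the packing density. In this work we locate their benchmark in high dimensions to within a factor $O(\ln d)$.

Later work has extended the range in which sampling is possible. Hayes and Moore reached $\rho=0.154$ for the same chain in the plane.[9] Kuchukova, Vempala and Zhang reached $(1-o(1))2^{-d}$ with a different algorithm.[14] Göbel et al. proved optimal mixing of a heat-bath chain, in which the number of particles varies, up to expected density of order $d\,2^{-d}$.[8]

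Obstructions are well understood for *local* moves, since locally jammed packings can be arbitrarily sparse.[1,11] Such packings have large holes, so global moves escape from them at once. For global moves in high dimensions we know of no earlier obstruction below the packing density, which is at least $c\,d^2 2^{-d}$ by a theorem of Klartag.[13] Figure 1 places our results among these bounds.

| Value of $2^d\rho$ | Behavior | Source |
|---|---|---|
| at most $1/2$ | global moves mix rapidly | [12] |
| below the covering density $\theta_d\ge(e^{-3/2}+o(1))d$ | finite mixing time for every $n$ | Thm. 1 |
| from $(\frac12+\varepsilon)d\ln d$ to $d\ln^2d$, with $d$ large | infinite mixing time for infinitely many $n$ | Thm. 2 |
| up to $c\,d^2$ | packings exist | [13] |

**Fig. 1.** Earlier and new results on the global-move chain.

To block global moves it is not enough that a packing has no room for another ball. Each ball must be held in place by contacts, and the balls of twice the radius must cover almost every point *twice*, since a moving particle does not block itself. Greedy packings give only a single covering. Butler's lattices cover only after the radius is multiplied by $2+o(1)$.[3] Moreover, the density we need is just above the $(\frac12-o(1))d\ln d\,2^{-d}$ reached by the random packings of Campos et al.[4]

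We therefore start from a random covering, in which many particles overlap, and remove all the overlaps with one linear map close to the identity. This map depends on the covering and necessarily destroys the multiple covering at the particle centers. The main step is to show that the covering survives everywhere outside small neighborhoods of the centers, where contacts take over.

Several ingredients are borrowed. Lattices from random codes are standard.[15] Poisson statistics for random lattices go back to Rogers and Schmidt,[18,19] and coverings by few cosets of a lattice to Fejes Tóth.[7] The constant $\frac12$ comes from Dumer's use of the length scale $d^{-1/2}$.[2,6] Fitting the Euclidean structure to a random lattice is the idea behind Klartag's packings,[13] and our explicit correction resembles the perturbations of the identity used in ellipsoid fitting.[17]

Section 2 fixes notation. In Section 3 we show that the mixing time is finite below the covering density. In Section 4 we state the main theorem and reduce it to a statement about periodic packings, which is proved in Sections 5–7. In Section 6 we establish the covering, and in Section 7 we remove the overlaps. Section 8 describes what remains open.

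## 2 Background and Preliminaries

### 2.1 Background on Packings and Coverings

We scale lengths so that the particles have diameter 1 and lie in the torus $\mathbb R^d/\ell\mathbb Z^d$. If $\omega_d$ is the volume of the unit ball, then
$$\varphi:=2^d\rho=n\,\omega_d/\ell^d .$$
Particles are indistinguishable. A *packing* is a set of $n$ points at mutual distances at least 1. As in [12], it is a *valid configuration* if all these distances exceed 1. We write $\pi$ for the uniform distribution on valid configurations.

A packing $P$ is *$b$-frozen* if no other packing of $n$ points shares at least $n-b$ points with $P$. In other words, if at most $b$ particles are removed, they can only be put back in the same places.

Let $\theta_d$ be the infimum of the densities of coverings of $\mathbb R^d$ by equal balls. The best known bounds are [2,5,6]
$$(e^{-3/2}+o(1))\,d\le\theta_d\le(\tfrac12+o(1))\,d\ln d. \tag{1}$$

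### 2.2 Background on Mixing

The *global-move chain* holds with probability $1/2$ and otherwise attempts a single-particle global move. For any chain on valid configurations with $t$-step distribution $p^{(t)}$, we use the mixing time of [12],
$$\tau=\sup_{p^{(0)}}\min\{t:\|p^{(t)}-\pi\|_{TV}\le 1/e\}.$$

We need two standard facts. If some power of the transition kernel dominates a fixed nonzero measure from every starting state, then $\tau<\infty$ (Doeblin's condition). If a reversible chain leaves a set $A$ with $0<\pi(A)\le1/2$ with probability at most $\zeta$ from each of its states, then its spectral gap is at most $2\zeta$.

### 2.3 Two Further Tools

A polynomial $Z$ of degree at most two in independent uniform signs satisfies $\|Z\|_m\le(m-1)\|Z\|_2$ for $m\ge2$.[16, Theorem 9.21] By Markov's inequality with $m=x/e$,
$$\Pr\big[\,|Z|>x\|Z\|_2\,\big]\le e^{-x/e}\qquad(x\ge 2e). \tag{2}$$
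We also use Ingham's theorem that $[x,x+x^{2/3}]$ contains a prime for all large $x$.[10]

## 3 Global Moves below the Covering Density

In this section we show that an infinite mixing time forces the existence of a thin covering. The proof refines the path construction of [12].

**Theorem 1.** *For every $d$ and $n$, if $2^d\rho<\theta_d$, then the global-move chain on the torus has $\tau<\infty$.*

*Proof.* Choose $\xi>0$ with $\varphi(1+2\xi)^d<\theta_d$. No $n$ closed balls of radius $1+2\xi$ cover the torus, since such a covering would lift to $\mathbb R^d$. By compactness, the volume they leave uncovered is bounded below by a positive constant. In particular we can greedily choose points $y_1,\dots,y_n$ at mutual distances greater than $1+2\xi$.

Start from any valid configuration, number the particles, and do the following for $j=1,\dots,n$. First move each particle $i>j$ to a point farther than $1+2\xi$ from $y_j$ and from the other $n-1$ particles. Each such move has probability bounded below. Then move particle $j$ into the ball of radius $\xi$ about $y_j$. Every proposal in that ball is accepted.

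After $n(n+1)/2$ steps, the law of the chain therefore dominates a fixed positive multiple of the uniform measure on the product of these balls. This is Doeblin's condition. ∎

## 4 Frozen Configurations

In this section we state the main result and derive it from a construction in $\mathbb R^d$.

**Theorem 2.** *For every $\varepsilon>0$ there is $d_0$ with the following property. Let $d\ge d_0$, let $b=\lfloor\sqrt d/50\rfloor$, and suppose that*
$$(\tfrac12+\varepsilon)\,d\ln d\le 2^d\rho\le d\ln^2d. \tag{3}$$
*Then for infinitely many $n$, the system of $n$ particles on the torus at density exactly $\rho$ satisfies:*

*(a) some $b$-frozen packing is a limit of valid configurations;*

*(b) every Markov chain on valid configurations that moves at most $b$ particles per step has $\tau=\infty$;*

*(c) the global-move chain has spectral gap zero.*

The construction is the following. Write $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$.

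**Theorem 3.** *Fix $\varepsilon>0$, let $d$ be sufficiently large, let $\varphi=2^d\rho$ satisfy (3), and put $\gamma=1/(3d\ln d)$. There are a $\mathbb Z^d$-periodic set $X\subset\mathbb R^d$, with $n_X$ points per unit cube, and a continuous family of positive definite matrices $g_a$, $a\in[a_0,a_1]$, such that each $g=g_a$ satisfies:*

*(i) $\|g-I\|_{op}\le10^{-3}$, and $|ge_s|=1$ for every $s$;*

*(ii) $|g(x-x')|\ge1+\gamma$ for distinct $x,x'\in X$, unless $x-x'=\pm e_s$ for some $s$;*

*(iii) if $\operatorname{dist}(y,X)\ge1.75/\sqrt d$, then $|g(x-y)|\le1-\gamma$ for at least $d$ points $x\in X$.*

*Moreover, (iv) $n_X\omega_d/\det g_a$ is less than $\varphi$ at $a=a_0$ and greater than $\varphi$ at $a=a_1$.*

*Proof of Theorem 2.* We first fit the packing to a cubic torus without losing its contacts. Let $a_*$ be the least $a$ with $n_X\omega_d/\det g_a=\varphi$. For $a<a_*$ we have $\det g_a>\det g_{a_*}$, so rescaling $g_a$ to have determinant $\det g_{a_*}$ makes all its columns shorter than 1. Approximate this matrix by a rational one and rescale again. We obtain matrices $g'$ arbitrarily close to $g_{a_*}$ with
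$$\det g'=\det g_{a_*},\qquad |g'e_s|<1,\qquad g'=\tfrac{\ell}{2}M^{-1},$$
where $M$ is an integer matrix and $\ell>0$. We may multiply $M$ and $\ell$ by any positive integer.

Choose $z_s\perp g'e_s$ with $|g'e_s|^2+4|z_s|^2=1$, and note that $z_s\to0$ as $g'\to g_{a_*}$. Define
$$\Psi(x)=g'x+\sum_{s=1}^d(-1)^{\lfloor x_s\rfloor}z_s,\qquad P=\Psi(X).$$
Since $\Psi(x+2Mv)=\Psi(x)+\ell v$ for $v\in\mathbb Z^d$, the set $P$ descends to the torus. It has $n=2^dn_X\det M$ points and density exactly $\rho$, and $n$ can be arbitrarily large. The *contact vectors*
$$\Psi(x\pm e_s)-\Psi(x)=\pm g'e_s-2(-1)^{\lfloor x_s\rfloor}z_s$$
have length 1. Take $g'$ close enough to $g_{a_*}$. Then all other distances in $P$ exceed 1, by (ii). By (i) and (iii), every point at distance at least $1.8/\sqrt d$ from $P$ is at distance less than 1 from at least $d$ points of $P$. Lengthening the $z_s$ slightly opens every contact, so $P$ is a limit of valid configurations.

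To see that $P$ is $b$-frozen for large $\ell$, replace at most $b$ of its points so as to obtain a packing. Since $b<d$, each new point lies within $1.8/\sqrt d$ of a point of $P$. That point must have been removed, and two new points cannot be this close to the same one. So the new packing is $\{x+u(x):x\in P\}$, where at most $b$ displacements are nonzero and $t=\max|u(x)|<1.8/\sqrt d$.

Suppose that $t>0$ and that the maximum is attained at $x$. For each $s$, follow the contacts from $x$ in each of the directions $\pm e_s$ until the first unmoved particle. Let $m_s$ be the larger of the two numbers of moved particles passed. Since $\ell$ is large, $\sum_sm_s\le b$.

If a contact vector $w$ changes by $\Delta$, then $2\langle w,\Delta\rangle+|\Delta|^2\ge0$. Along either path the changes sum to $-u(x)$. The last has length at most $t$ and the others have length at most $2t$. Summing the inequalities gives
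$$|\langle g'e_s,u(x)\rangle|\le\tfrac12(1+4m_s)t^2+2|z_s|(1+2b)t .$$
Take the Euclidean norm over $s$. If the $z_s$ are small enough, then
$$0.99\,t\le\tfrac12(\sqrt d+4b)\,t^2+0.01\,t .$$
Hence $t\ge1.96/(1.08\sqrt d)>1.8/\sqrt d$, a contradiction. This proves (a).

For (b), let $\mathcal N$ be a neighborhood of $P$. There is a smaller neighborhood from which every move of at most $b$ particles lands in $\mathcal N$, since otherwise a convergent subsequence would contradict (a). By iteration, for every $T$ some valid configuration cannot leave $\mathcal N$ within $T$ steps. Choosing $\pi(\mathcal N)<1/2$ gives $\tau>T$.

For (c), the probability that a global move is accepted is continuous in the positions and vanishes at $P$. The valid configurations near $P$ thus form sets of small positive measure with arbitrarily small escape probability. ∎

Let $\rho_\infty(d)$ be the infimum of the densities at which the global-move chain has $\tau=\infty$ for some $n$. Theorems 1 and 2 give
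$$\theta_d\le2^d\rho_\infty(d)\le(\tfrac12+o(1))\,d\ln d. \tag{4}$$
So the density in the rapid mixing theorem of [12] can be raised by a factor of at most $(1+o(1))d\ln d$. Any smaller constant in (4) would improve (1). By Klartag's bound, the failure occurs at an $O(\ln d/d)$ fraction of the packing density.

## 5 Random Cosets of a Lattice

In this section we define the set $X$ of Theorem 3 and show that it looks locally like a Poisson process. From now on we assume, as we may, that $\varepsilon\le1/2$. We let $d\to\infty$, and all estimates are uniform over the range (3). The letter $c$ denotes positive absolute constants, and "w.h.p." means with probability $1-o(1)$.

### 5.1 The Construction

Put
$$k=\lceil\varphi d^{-0.9}\rceil,\quad a_0=\frac{\ln^2d}{d},\quad\Gamma=a_0^2k\varphi,\quad\eta=\frac1{\ln d},\quad R_\pm=1\pm\frac\eta d,\quad\sigma=d^{-0.49}.$$
Then $d^{0.1}\le k\le2d^{0.1}\ln^2d$ and $\Gamma=d^{-0.9+o(1)}$.

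Let $Y=\varphi e^{-\Gamma}/(k\omega_d)$ and $\kappa=\lfloor\ln Y/(10\ln d)\rfloor=(\frac1{20}+o(1))d$. Let $q$ be the least prime that is at least $Y^{1/\kappa}$. By Ingham's theorem, $d^{10}\le q\le2d^{10}$ and
$$V:=q^\kappa\omega_d=\frac\varphi k\,e^{-\Gamma+O(d^{-2})}=(1+o(1))\,d^{0.9}. \tag{5}$$
Put $p=q^{\kappa-d}$ and $N=q^d\omega_d$, so that $V=pN$.

The grid $G=(q^{-1}\mathbb Z/\mathbb Z)^d$ is a vector space over $\mathbb F_q$. Lengths and coordinates of its elements refer to representatives in $(-\frac12,\frac12)^d$. Define
$$B(r)=\{x\in G:|x|\le r\},\qquad B_*=B(1+d^{-0.4}),\qquad B_\flat=\{x\in B(R_+):|x|_\infty\le\sigma\}.$$
A Euclidean ball of radius $r\in[1/d,2]$ contains $(1+o(1))Nr^d$ points of $q^{-1}\mathbb Z^d$. The points with $|x|\le r$ and $|x|_\infty>h$ lie in $2d$ balls of radius $\sqrt{r^2-h^2}$. These two facts give all our counts of grid points. In particular,
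$$p|B(r)|=(1+o(1))Vr^d,\qquad p|B_\flat|=(1+o(1))V .$$

Choose a linear map $H:G\to\mathbb F_q^{d-\kappa}$ and vectors $h_1,\dots,h_k\in\mathbb F_q^{d-\kappa}$ uniformly and independently. Set
$$X_j=\{x\in G:Hx=h_j\},\qquad X=X_1\cup\dots\cup X_k .$$
We use the same letters for the periodic lifts to $\mathbb R^d$.

Points and their differences are both recorded by the subspace
$$K=\Big\{(x,\beta)\in G\times\mathbb F_q^k:Hx=\sum_j\beta_jh_j\Big\}.$$
Call $x$ the *position* of $(x,\beta)$ and $\beta$ its *label*. Let $f_1,\dots,f_k$ be the standard basis of $\mathbb F_q^k$, so that $x\in X_j$ exactly when $(x,f_j)\in K$. Since $K$ is the kernel of a uniformly random linear map,
$$\Pr[\,T\subset K\mid L\subset K\,]=p^{|T|} \tag{6}$$
whenever the set $T$ is linearly independent modulo the subspace $L$. The substitution $h_j\mapsto h_j-Hy$ preserves the distribution and translates $X$ by $-y$. So for a fixed $y\in G$ we may assume $y=0$.

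A *difference* is a pair $(w,\beta)$, with $w\in q^{-1}\mathbb Z^d$ and $\beta=f_i-f_l$, whose reduction modulo $\mathbb Z^d$ is a nonzero element of $K$. Here $i=l$ is allowed. Let $\mathcal G$ be the event that

- $H$ is onto;
- every difference has $|w|\ge1-2\ln d/d$;
- every difference with $|w|\le R_+$ has $|w|_\infty\le\sigma$.

The first condition fails with probability at most $q^{-\kappa}$. The expected number of differences violating the others is $O(k^2Vd^{-2})=o(1)$. So $\mathcal G$ holds w.h.p. On $\mathcal G$ the cosets $X_j$ are disjoint and $n_X\omega_d=kV$.

### 5.2 Poisson Approximation

Linear relations among short vectors are the only obstacle to independence, and they are exponentially rare.

**Lemma 1.** *Let $\alpha,\alpha'\in\mathbb F_q\setminus\{0\}$ and $z\in G$.*

*(a) At most $e^{-cd}N^2$ pairs $u,v\in B_*$ have $\alpha u+\alpha'v+z\in B_*$.*

*(b) If $\alpha\ne\pm1$ or $|z|>1/5$, then at most $e^{-cd}N$ points $u\in B_*$ have $\alpha u+z\in B_*$.*

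*Proof.* Represent the coefficients by integers of absolute value less than $q/2$. Note that $|B_*|=e^{o(d)}N$ and $\omega_d=(2\pi e/d)^{d/2}e^{o(d)}$.

First suppose that some coefficient, say $\alpha$, has $|\alpha|>d$. By fixing $v$, it suffices to prove (b). Give $u\in q^{-1}\mathbb Z^d$ independent coordinates with weights proportional to $e^{-du_s^2/2}$. Every point of $B_*$ then has probability at least $e^{-o(d)}/N$. The law of $u_s$ is unimodal with largest atom at most $\sqrt d/q$, so summation by parts gives
$$|\mathbf E\,e^{2\pi i\alpha u_s}|\le\frac{\sqrt d}{2|\alpha|}\le\frac12 .$$
Hence $\sum_s(1-\cos2\pi(\alpha u_s+z_s))$ has mean at least $d/2$. This sum is at most 21 when $\alpha u+z\in B_*$, so Hoeffding's inequality gives the claim.

Next suppose that all coefficients have absolute value at most $d$ and that $\alpha^2+\alpha'^2\ge2$, where we put $\alpha'=0$ in case (b). Let $\xi,\xi'$ be independent $N(0,I/d)$ vectors. Each rounds to any given point of $B_*$ with probability at least $e^{-o(d)}/N$, and rounding changes $\alpha\xi+\alpha'\xi'$ by $o(1)$. This combination is the sum of a vector $\zeta\sim N(0,2I/d)$ and an independent vector. So it suffices to bound $\Pr[\operatorname{dist}(\zeta+z,\mathbb Z^d)\le1.01]$ uniformly over $z\in\mathbb R^d$. In one coordinate,
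$$\mathbf E\,e^{-d\operatorname{dist}(\zeta_s+z_s,\mathbb Z)^2/4}\le\sum_{m\in\mathbb Z}2^{-1/2}e^{-d(z_s+m)^2/8}\le2^{-1/2}+o(1).$$
The probability is therefore at most $e^{1.01^2d/4}(2^{-1/2}+o(1))^d\le e^{-cd}$.

The remaining case is (b) with $\alpha=\pm1$ and $|z|>1/5$. Discard the at most $e^{-cd}N$ points $u$ for which $u$ or $\alpha u+z$ is an element of $B_*$ with a coordinate exceeding $1/10$ in absolute value. For the remaining solutions the addition holds in $\mathbb R^d$. The parallelogram law gives $|\alpha u+z/2|^2\le0.99+o(1)$, which leaves at most $e^{-cd}N$ points. ∎

Let $L$ be a subspace of $G\times\mathbb F_q^k$, and let $\mathcal W$ be a set of vectors outside $L$. Call $(\mathcal W,L)$ *admissible* if

- $\dim L\le d^{0.96}$ and $p|\mathcal W|\le3V$;
- the elements of $\mathcal W$ have positions in $B_*$ and use at most two labels;
- for distinct $w,w'\in\mathcal W$, neither $w+w'$ nor $w-w'$ is an element of $L$ whose position has length at most $1/5$.

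Call $T\subset\mathcal W$ *free* if it is independent modulo $L$ and $\operatorname{span}(L,T)\cap\mathcal W=T$. The empty set is free, and subsets of free sets are free. A free set together with one more element of $\mathcal W$ is still independent modulo $L$. Put $m=\lceil d^{0.95}\rceil$.

**Lemma 2.** *Let $(\mathcal W,L)$ be admissible. The sum of $(3p)^{|T|}$ over all $T\subset\mathcal W$ of size at most $m$ that are independent modulo $L$ but not free is at most $e^{-cd}$.*

*Proof.* Write $T=\{w_1,\dots,w_r\}$. Some $w'\in\mathcal W\setminus T$ equals $w_0+\sum_i\alpha_iw_i$, where $w_0\in L$ and the $\alpha_i$ are not all zero. There are at most $mq^{m+\dim L}=e^{o(d)}$ choices of $r$, the $\alpha_i$ and $w_0$. Fix one.

If at least two coefficients are nonzero, fix all but two of the corresponding vectors and apply Lemma 1(a). If only one is nonzero, apply Lemma 1(b); when that coefficient is $\pm1$, admissibility supplies the required condition on $w_0$. In either case the total weight is at most $4e^{-cd}(9V)^m=e^{-cd+o(d)}$. ∎

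**Lemma 3.** *Let $(\mathcal W,L)$ be admissible, and condition on $L\subset K$. Then $\mathcal W\cap K$ is within total variation distance $\exp(-d^{0.95})$ of a sample of $\operatorname{Poisson}(p|\mathcal W|)$ independent uniform elements of $\mathcal W$.*

*Proof.* Let $\mathcal F$ be the family of free sets of size at most $m$. Let $\partial\mathcal F$ consist of the sets outside $\mathcal F$ obtained by adding one element to a member of $\mathcal F$. All members of both families are independent modulo $L$. By Lemma 2,
$$\Delta:=\sum_{T\in\partial\mathcal F}(3p)^{|T|}\le e^{-cd}+\frac{(9V)^{m+1}}{(m+1)!}\le\exp(-2d^{0.95}).$$

For $F:2^{\mathcal W}\to[0,1]$ put $\hat F(T)=\sum_{S\subset T}(-1)^{|T\setminus S|}F(S)$, so that $|\hat F(T)|\le2^{|T|}$. We claim that every $U\subset\mathcal W$ satisfies
$$\Big|F(U)-\sum_{T\in\mathcal F,\ T\subset U}\hat F(T)\Big|\le2\sum_{T'\in\partial\mathcal F,\ T'\subset U}3^{|T'|}.$$
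If $U\in\mathcal F$, the left side vanishes by Möbius inversion. Otherwise every $T$ in the sum, including the empty set, extends inside $U$ to some $T'\in\partial\mathcal F$. The claim then follows from $\sum_{T\subset T'}2^{|T|}=3^{|T'|}$.

By (6), $\mathbf EF(\mathcal W\cap K)$ is within $2\Delta$ of $\sum_{T\in\mathcal F}\hat F(T)p^{|T|}$. The same is true for the random set that contains each element independently with probability $p$. That set is within distance $p^2|\mathcal W|\le3pV\le e^{-d}$ of the Poisson sample. ∎

## 6 Covering by the Cosets

In this section we show that every point has many points of $X$ within distance $R_-$. For $y\in G$ and $E\subset G$ let $N_j(y,E)=|X_j\cap(y+E)|$. Put
$$r_1=1-\frac1{3d},\qquad r_2=1-\frac{\ln^2d}{10d},\qquad E_0=B(r_2)\cup\big(B(R_+)\setminus B_\flat\big).$$

**Lemma 4.** *There is $\delta=\delta(\varepsilon)\in(0,10^{-3}]$ such that w.h.p. every $y\in G$ satisfies:*

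*(a) $N_j(y,E_0)\le\delta V$ for all but at most $\delta k$ indices $j$;*

*(b) $N_j(y,B(R_-))>9\delta V$ for at least $8\delta k$ indices $j$;*

*(c) if $\operatorname{dist}(y,X)\le\ln d/\sqrt d$, then all but at most $k/9$ indices $j$ have $|N_j(y,B(r))-Vr^d|\le V/40$ for both $r=R_-$ and $r=r_1$.*

*Proof.* If $E\subset B_*$ and $p|E|\le3V$, then Lemma 3 with $L=\{0\}$ shows that $N_j(y,E)$ is within $\exp(-d^{0.95})$ of $\operatorname{Poisson}(p|E|)$.

We will consider four properties of an index $j$ at a point $y$, each determined by $H$ and $h_j-Hy$. Given $H$, different indices are independent, and the probability of each property depends on neither $j$ nor $y$. By Markov's inequality, w.h.p. each of these conditional probabilities is at most $d$ times its mean. Fix such an $H$.

Call a probability *negligible* if it is eventually below $e^{-CV}$ for every constant $C$. If a property has negligible probability, then w.h.p. at every $y$ at most $\delta k$ indices have it. Indeed, the union bound is $q^d2^ke^{-C\delta kV}$, and $kV\ge\frac12d\ln d$. When $p|E|=o(V)$, the Poisson tail bound shows that $N_j(y,E)>\delta V$ has negligible probability. Taking $E=E_0$ proves (a).

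For (b) and (c), we first show that one exceptional point would produce many. Let $\mu=1/(\sqrt d\ln d)$. For $z\in B(\mu)$, let $D_z$ be the union over $r\in\{R_-,r_1\}$ of the symmetric differences of $B(r)$ and $B(r)+z$. The corresponding Euclidean sets have volume at most $2\mu\omega_{d-1}=o(\omega_d)$, so $p|D_z|=o(V)$ uniformly in $z$.

Call $j$ *unstable* at $y$ if $N_j(y,D_z)>\delta V$ for more than a $\delta^2$ fraction of the points $z\in B(\mu)$. By averaging over $z$, this has negligible probability. So w.h.p. every $y$ has at most $\delta k$ unstable indices. Markov's inequality applied to the stable indices now gives:

$(*)$ For every $y$ and at least half of all $z\in B(\mu)$, all but at most $2\delta k$ indices satisfy $|N_j(y+z,B(r))-N_j(y,B(r))|\le\delta V$ for both radii.

The counts are invariant under translation by $\ker H$. On $\mathcal G$ this group has $pq^d$ elements, and the translates of $B(\mu)$ by them are disjoint. So the points $y+z$ in $(*)$ and their translates number at least
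$$\tfrac12pq^d|B(\mu)|\ge q^d\mu^d=q^d\,d^{-(1/2+o(1))d}. \tag{7}$$

To prove (b), choose $\delta$ so small that $(\frac12+\frac{3\varepsilon}4)(1-10\delta)>\frac12+\frac\varepsilon2$ and that the Poisson lower tail gives
$$\Pr[N_j(y,B(R_-))\le10\delta V\mid H]\le e^{-(1-\varepsilon/4)V}.$$
Call a point *poor* if all but at most $10\delta k$ indices have this property there. The expected number of poor points is at most
$$q^d2^ke^{-(1-\varepsilon/4)(1-10\delta)kV}\le q^d\,d^{-(1/2+\varepsilon/2)d}.$$
So w.h.p. there are fewer poor points than (7). If (b) failed at $y$, all the points counted in (7) would be poor.

To prove (c), say that $j$ *deviates* at $y$ if $|N_j(y,B(r))-Vr^d|>V/50$ for one of the two radii. This has conditional probability at most $e^{-cV}$. Call $y$ *atypical* if it lies within $2\ln d/\sqrt d$ of some $X_i$ and more than $k/10$ indices deviate there. The other cosets are independent of $X_i$, so the expected number of atypical points is at most
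$$q^d\cdot k\cdot2V\Big(\frac{2\ln d}{\sqrt d}\Big)^d\cdot2^ke^{-cV(k/10-1)}\le q^d\,d^{-(1/2+c')d}$$
for an absolute constant $c'>0$. So w.h.p. there are fewer atypical points than (7). If (c) failed at $y$, then, since $\delta\le10^{-3}$, all the points counted in (7) would be atypical. ∎

## 7 Removing the Overlaps

In this section we stretch every short difference of $X$ and show that the covering survives. Let $B_\flat^+$ contain one of $\pm v$ for each nonzero $v\in B_\flat$. The short differences are grouped into *windows*:
$$S_{il}=\{v\in B_\flat:(v,f_i-f_l)\in K\}\quad(i<l),\qquad S_0=\{v\in B_\flat^+:(v,0)\in K\}.$$
We say that $S_{il}$ *involves* the indices $i$ and $l$, and that $S_0$ involves no index. For $S\subset B_\flat$, let $A_S$ be the matrix $\sum_{v\in S}vv^{\mathsf T}$ with its diagonal set to zero. Thus
$$u^{\mathsf T}A_Su=\sum_{v\in S}\Big(\langle u,v\rangle^2-\sum_su_s^2v_s^2\Big). \tag{8}$$
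The matrices of Theorem 3 will be
$$g_a=Q_a^{1/2},\qquad Q_a=I+a\sum_{\text{windows }S}A_S,\qquad a_0\le a\le a_1:=10a_0 .$$
The zero diagonal keeps each $e_s$ at length 1, and this supplies the contacts.

Put $\lambda=d^{-0.21}$, and say that $S$ *spoils* $u$ if $|u^{\mathsf T}A_Su|>\lambda$. By (2), a polynomial $Z$ of degree two in independent signs satisfies
$$\mathbf EZ^2\le6\sigma^4V\quad\Longrightarrow\quad\Pr[|Z|>\lambda]\le\exp(-d^{0.31}). \tag{9}$$

### 7.1 The Effect on Differences

**Lemma 5.** *W.h.p. the following hold.*

*(a) Every window has at most $2V$ elements, and every $S_{il}$ has at least $V/2$.*

*(b) Any two elements $v,v'$ of different windows, and any two distinct elements of one window, satisfy $\langle v,v'\rangle^2\le d^{-0.97}$.*

*(c) If $(w,\beta)$ is a difference with $|w|\le1+d^{-0.85}$ and $\beta\ne\pm(f_i-f_l)$, then $S_{il}$ does not spoil $w$.*

*Proof.* The candidate vectors for any one or two windows form an admissible pair with $L=\{0\}$. By Lemma 3 it suffices to check (a) and (b) for Poisson samples. Part (a) is the Poisson tail bound. For (b), condition on the absolute values of all coordinates. Since $\sum_sv_s^2v_s'^2\le\sigma^2R_+^2$, Hoeffding's inequality bounds the failure probability for one pair by $2\exp(-d^{0.01}/3)$. The choice of signs in $B_\flat^+$ does not affect $\langle v,v'\rangle^2$.

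For (c), fix a candidate $(w,\beta)$, let $L$ be the span of its reduction, and condition on $L\subset K$. We may ignore candidates for which $L$ contains some $(x,0)$ with $0<|x|\le1/5$, because they do not occur on $\mathcal G$. No label in $L$ is a nonzero multiple of $f_i-f_l$, so $(B_\flat\times\{f_i-f_l\},L)$ is admissible.

Take a Poisson sample $S$ with $|S|\le2V$, and condition on the absolute values of its coordinates. Then $w^{\mathsf T}A_Sw$ has second moment at most $2|S|\sigma^4|w|^4\le6\sigma^4V$. By (9) and Lemma 3, $S_{il}$ spoils $w$ with probability at most $2\exp(-d^{0.31})$. There are at most $k^2$ windows, and the expected number of differences in question is at most $2k^2V\exp(d^{0.15})$. A union bound completes the proof. ∎

### 7.2 The Effect on the Covering

The vectors from a point $y$ to nearby centers need a stronger estimate, since it must hold for all $q^d$ choices of $y$. There is also a real exception. If $y$ is close to a center, then the centers overlapping that one may be pushed away from $y$.

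On $\mathcal G$, at most one point of $X$ has the form $y+x_0$ with $|x_0|\le1/5$. If there is one, call $u\in B_\flat$ *shadowed* at $y$ when $u-x_0\in B_\flat$. Otherwise no vector is shadowed. Put $m_0=\lceil d^{0.68}\rceil$ and $n_0=\lceil d^{0.05}\rceil$. Call $j$ *bad* at $y$ if some window spoils at least $m_0$ unshadowed vectors $u\in B_\flat$ with $y+u\in X_j$.

**Lemma 6.** *W.h.p. every $y\in G$ has fewer than $10n_0$ bad indices.*

*Proof.* Call $S\subset B_\flat$ *regular* if $|S|\le2V$ and its distinct elements satisfy $\langle v,v'\rangle^2\le d^{-0.97}$. By Lemma 5, it suffices to bound the probability of failure together with the event that $\mathcal G$ holds and all windows are regular.

A regular set has Frobenius norm $\|A_S\|_F^2\le\sum_{v,v'\in S}\langle v,v'\rangle^2\le3V$. Let $u$ be uniform in $B_\flat$. Given the absolute values of its coordinates, $u^{\mathsf T}A_Su$ has second moment at most $2\sigma^4\|A_S\|_F^2$. By (9), a regular set spoils at most a fraction $\exp(-d^{0.31})$ of $B_\flat$.

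*Certificates.* Consider an admissible pair $(\mathcal W,L)$ with $\mathcal W=(U\times\{f_j\})\cup(U'\times\{\beta\})$, where $U,U'\subset B_\flat$ and $\beta\ne f_j$. A *witness* consists of a regular set in the second part and $m_0$ vectors in the first part that it spoils. A witness has at most $3V$ elements. A *certificate* is a subset of a witness that is independent modulo $L$ and is either the whole witness or not free.

Every witness contains a certificate: the witness itself if it is free, and otherwise a minimal subset that is not free. By Lemma 2,
$$\sum_{\text{certificates }T}p^{|T|}\le e^{-cd}+e^{3V}\big(3V\exp(-d^{0.31})\big)^{m_0}\le\exp(-d^{0.98}). \tag{10}$$
Here $e^{3V}$ bounds $\sum_{S\subset B_\flat}p^{|S|}$.

*Selection.* Suppose that $y$ has at least $10n_0$ bad indices, and choose a responsible window $S(j)$ for each. Say that $j$ is of the second type if $S(j)$ involves $j$, and of the first type otherwise. At least $5n_0$ bad indices have the same type. Among these, join $j$ to the other indices involved in $S(j)$. Every subgraph has average degree at most 4, so the graph is 5-colorable. We can therefore choose a set $J$ of $n_0$ bad indices of one type such that, for each $j\in J$, the window $S(j)$ involves no index of $J\setminus\{j\}$.

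Fix $y$, the set $J$, the names of the windows $S(j)$, and the value of $x_0$ or its absence. There are $\exp(O(d\ln d))$ choices. It suffices to show that each occurs with probability at most $\exp(-n_0d^{0.97})\le\exp(-d^{1.02})$, outside a single event of probability $o(1)$. Assume $y=0$.

*First type.* For a window $S$, condition on $H$ and on the $h_i$ with $i$ involved in $S$. Let $\pi_S$ be the conditional probability that $S$ is regular and spoils at least $m_0$ vectors of $X_j\cap B_\flat$, where $j$ is not involved in $S$. This number does not depend on $j$, and it is unchanged when $X$ is translated.

By (6) and (10) with $L=\{0\}$, we have $\mathbf E\pi_S\le\exp(-d^{0.98})$. So w.h.p. $\pi_S\le\exp(-d^{0.97})$ for every window. Now condition on $H$ and on all $h_i$ with $i\notin J$. This determines each $S(j)$ and $\pi_{S(j)}$, and leaves the cosets $X_j$, $j\in J$, independent. The required bound follows.

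*Second type.* Write $J=\{j_1,\dots,j_{n_0}\}$, and let $i_r\notin J$ be the other index involved in $S(j_r)$. Let $U$ be the set of unshadowed vectors of $B_\flat$, and put
$$\mathcal W_r=(U\times\{f_{j_r}\})\cup(B_\flat\times\{f_{j_r}-f_{i_r}\}).$$
On the event in question, each $\mathcal W_r\cap K$ contains a witness, since $A_{-S}=A_S$. Starting from $L_0=\{0\}$, choose successively a certificate $T_r\subset K$ for $(\mathcal W_r,L_{r-1})$, and set $L_r=\operatorname{span}(L_{r-1},T_r)$.

We must check that these pairs are admissible. The dimension of $L_{r-1}$ is at most $3Vn_0\le d^{0.96}$. No vector of $L_{r-1}$ has an $f_{j_r}$ component, so $L_{r-1}$ contains no element of $\mathcal W_r$ and no sum of two. If two distinct elements have the same label, their difference has label 0, and $\mathcal G$ prevents it from being a short vector of $L_{r-1}\subset K$. Any other difference is $\pm(u-v,f_{i_r})$ with $u\in U$ and $v\in B_\flat$. If it lay in $K$ with $|u-v|\le1/5$, then $u-v=x_0$, and $u$ would be shadowed.

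The event thus implies that $K$ contains a sequence of certificates for successive admissible pairs. By (6), a given sequence lies in $K$ with probability $\prod_rp^{|T_r|}$. Summing over $T_{n_0},\dots,T_1$ in turn and using (10) gives at most $\exp(-n_0d^{0.98})$. ∎

### 7.3 Proof of Theorem 3

Fix an outcome for which $\mathcal G$ and Lemmas 4–6 hold. Write $Q(w)=w^{\mathsf T}Q_aw$ and $A=\sum_SA_S$, the sum being over windows. There are at most $k^2$ windows. From the choice of parameters and (8),
$$ak^2\lambda=o(\eta/d),\qquad w^{\mathsf T}A_Sw\ge-2V\sigma^2|w|^2\ge-3d^{-0.08}|w|^2. \tag{11}$$

Let $v$ be an element of a window. Its own term in $v^{\mathsf T}Av$ is $|v|^4-\sum_sv_s^4=1+o(1)$. By Lemma 5(b), each of the at most $4V$ other elements of its window and of $S_0$ contributes at most $d^{-0.97}$ in absolute value. By Lemma 5(c), the remaining windows contribute at most $k^2\lambda=o(1)$. Hence
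$$v^{\mathsf T}Av=1+o(1). \tag{12}$$

*Parts (i) and (iv).* Let $\nu$ be the total size of the windows. By Lemma 5(a), $(\frac14-o(1))k\varphi\le\nu\le(1+o(1))k\varphi$. Since $A$ has zero diagonal, (12) gives
$$\|Q_a-I\|_F^2=a^2\sum_vv^{\mathsf T}Av=(1+o(1))\,a^2\nu=o(1).$$
So $Q_a$ is positive definite and (i) holds. Since $A$ has trace zero,
$$-\ln\det g_a=(\tfrac14+o(1))\,a^2\nu .$$
This is at most $\Gamma/3$ when $a=a_0$ and at least $6\Gamma$ when $a=10a_0$. By (5), $n_X\omega_d=kV=\varphi e^{-\Gamma+O(d^{-2})}$, and (iv) follows.

*Part (ii).* Let $w=x-x'$ be as in (ii). It suffices to show that $Q(w)\ge1+\eta/d$. If $|w|>1+d^{-0.85}$, this follows from (11), because $3ak^2d^{-0.08}=o(d^{-0.85})$. This covers all integer vectors other than $0$ and the $\pm e_s$. Every remaining $w$ belongs to a difference in the sense of Section 5.1.

If $R_+<|w|\le1+d^{-0.85}$, use (11) for $S_0$ and for the window whose label agrees up to sign with that of $w$. Use Lemma 5(c) for the other windows. This gives $Q(w)\ge R_+^2-o(\eta/d)\ge1+\eta/d$.

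If $|w|\le R_+$, then by $\mathcal G$ one of $\pm w$ lies in a window. By (12),
$$Q(w)\ge1-\frac{4\ln d}d+\frac a2\ge1+\frac\eta d .$$

*Part (iii).* Round $y$ to the grid, which moves it by at most $d^{-9}$. Then $t=\operatorname{dist}(y,X)\ge1.7/\sqrt d$. Call $u$ *usable* for $j$ if $u\in B(R_-)\cap B_\flat$, $u$ is unshadowed, and $y+u\in X_j$. We claim that at least $6\delta k$ indices have at least $7\delta V$ usable vectors each.

If $t>1/5$, nothing is shadowed, and the claim follows from Lemma 4(a,b). Otherwise $|x_0|=t$, and we let $y'$ be a grid point nearest to $y+x_0/2$. For a shadowed $u\in B(R_-)\cap B_\flat$, the real vector $u-x_0$ has coordinates below $1/2$ in absolute value, so its length is at most $R_+$. Therefore
$$|u-x_0/2|^2\le\tfrac12(R_-^2+R_+^2)-\frac{t^2}4=1+\frac{\eta^2}{d^2}-\frac{t^2}4. \tag{13}$$

If $t>\ln d/\sqrt d$, then (13) puts $y+u$ in $y'+B(r_2)$. The claim follows from Lemma 4(b) at $y$ and Lemma 4(a) at $y$ and $y'$.

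If $t\le\ln d/\sqrt d$, then (13) and $t\ge1.7/\sqrt d$ put $y+u$ in $y'+B(r_1)$. Lemma 4(c) applies at both $y$ and $y'$. Since $r_1^d\to e^{-1/3}<0.72$, at least $7k/9$ indices satisfy
$$N_j(y,B(R_-))\ge0.97V,\qquad N_j(y',B(r_1))\le0.75V .$$
Together with Lemma 4(a) at $y$, this proves the claim.

Now discard the bad indices, of which there are fewer than $10n_0=o(k)$ by Lemma 6. For each remaining index, at most $k^2m_0=o(V)$ usable vectors are spoiled by some window. At least $\delta^2kV\ge d$ usable vectors are left. By (11), each satisfies
$$Q(u)\le R_-^2+ak^2\lambda\le1-\eta/d .$$
Thus $|g_au|\le1-\eta/(2d)$, and undoing the rounding gives (iii). ∎

## 8 Discussion and Conclusion

The exponential factor $2^{-d}$ in the theorem of Kannan, Mahoney and Montenegro is correct, and the best possible prefactor is at most $(\frac12+o(1))d\ln d$. Changing the proposal distribution does not help, and neither does moving up to $\sqrt d/50$ particles at once. If the upper bound in (1) is asymptotically sharp, then (4) determines $\rho_\infty(d)$ asymptotically.

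Theorem 2 concerns the worst starting state, as does the theorem it limits. We have shown that escape from a neighborhood of the frozen packing can be arbitrarily slow. We have not shown that a set of positive volume is closed under the dynamics, and we prove nothing about typical starting states. The theorem gives infinitely many $n$ rather than all large $n$, because the packing must repeat exactly around the torus. Its threshold $d_0$ is very large, so it says nothing about physical dimensions.

Theorem 1 gives a finite mixing time but no useful rate. It would be interesting to know whether the global-move chain mixes in polynomial time at every density below $\theta_d2^{-d}$, or whether slow mixing sets in before any configuration can be frozen.
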